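\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage{hyperref}
\allowdisplaybreaks[1]
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prp}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{rmk}[thm]{Remark}

\newcommand{\sss}{\scriptscriptstyle}
\newcommand{\mE}{\mathbb{E}}
\newcommand{\mR}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\gap}{\operatorname{gap}}
\newcommand{\grad}{\operatorname{grad}}
\newcommand{\piG}{\pi^{\sss\rm G}}
\newcommand{\piSCA}{\pi^{\sss\rm SCA}}
\newcommand{\PSCA}{P^{\sss\rm SCA}}
\newcommand{\PGSCA}{P^{\sss\rm GSCA}}
\newcommand{\tv}[1]{\|#1\|_{\sss\rm TV}}

\title{Comparing stochastic cellular automata with the Glauber dynamics at all temperatures}
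\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Stochastic cellular automata (SCA) update all $n$ spins of an Ising model at once. We compare the SCA with the Glauber dynamics that has the same equilibrium. Its spectral gap is of the order of $n$ times the Glauber gap, and it contracts relative entropy at a rate of the order of $n$ times the Glauber modified log-Sobolev constant. These two-sided bounds hold for every graph, external field and inverse temperature $\beta$, with constants that depend only on the pinning parameter and on $\beta\|J\|$, where $\|J\|$ is the operator norm of the couplings. They also hold for a known variant with Gaussian noise, whose equilibrium is exactly the Gibbs distribution.

We deduce that, for Ising models with bounded $\beta\|J\|$, the modified log-Sobolev inequality is equivalent to approximate tensorization of entropy. We also show that the SCA with any fixed pinning mixes in $O(\log n)$ updates if the spectrum of $\beta J$ has width bounded away from $1$ from below. Finally, if the scaled cavity fields are bounded and Glauber has a modified log-Sobolev constant of order $1/n$, then the SCA with suitable pinning samples Gibbs to a fixed accuracy in $O(\sqrt n\log^3n)$ updates.
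\end{abstract}

\section{Introduction}
Many optimization problems amount to finding a low-energy configuration of an Ising Hamiltonian on $n$ spins, and one way to find it is to sample the Gibbs distribution at a low temperature. The usual sampler, the Glauber dynamics, visits one spin per update. On parallel hardware this seems to waste a factor $n$. The loss is hardest to recover on dense graphs, which have no large independent sets that could be updated together.

The stochastic cellular automata (SCA) of Dai Pra, Scoppola and Scoppola \cite{dss12} update all spins independently, each spin being tied to its present value by a pinning parameter $q$. Handa, Kamakura, Kamijima and Sakai \cite{hkks19} found a range of $q$ in which, at high temperature, the SCA flips more spins than Glauber and its equilibrium nearly respects the order of the energies. They stressed that counting flips says nothing about convergence, and left open the comparison of spectral gaps or mixing times \cite[Remark~3.2(i)]{hkks19}. The same question is raised in \cite[Section~1.3]{dss12}. Mixing in $O(\log n)$ updates was later proved under a Dobrushin-type condition \cite{fhkkks23}, which for the Sherrington--Kirkpatrick (SK) model requires $\beta=O(n^{-1/2})$.

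The equilibrium of the SCA is not the Gibbs distribution. This can be repaired by adding correlated Gaussian noise to the cavity fields, as in Martens and Sutskever \cite{ms10}; see also \cite{mm21}. We call the result the Gaussian SCA. The same scheme underlies the parallel sampler of \cite{clyz25}, which works under a high-temperature condition. Kabashima \cite{k26} has argued, by dynamical mean-field theory and simulations, that on mean-field spin glasses it has the same slow dynamics as single-spin updating.

The closest rigorous comparison that we know is due to Lee \cite{l23}. Resampling $k$ random spins from their \emph{joint} conditional law multiplies the Glauber gap by at least a constant times $k$, and does the same for entropy decay if approximate tensorization is assumed. Each such update is itself an Ising sampling problem. Lee's implementation takes order $\sqrt n$ parallel time, up to logarithms, on the high-temperature SK model. For alternating scans of a bipartite system, Guo, Kara and Zhang \cite{gkz18} bound the relaxation time by that of single-site updating, without the gain of a factor $n$.

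In this paper, we show that one update of either automaton is worth one Glauber sweep of $n$ updates. Section~\ref{s:def} contains the definitions. In Section~\ref{s:gradient}, we bound the gradient of a function after one update. This yields a comparison of all eigenvalues in Section~\ref{s:eigen}, and of entropy decay in Section~\ref{s:entropy}. Sections~\ref{s:spectral} and~\ref{s:close} apply the method to the SCA without Gaussian noise. The main conclusion is stated with explicit constants in Section~\ref{s:concluding}; in brief, it reads as follows.

\begin{thm}\label{thm:short}
Let $P$ be the SCA with $q\ge0$, or the Gaussian SCA with $\beta J+qI$ positive semidefinite. Let $G$ be the Glauber dynamics with the same equilibrium as $P$, which in the second case is the Gibbs distribution. Then, with constants that depend only on $\beta\|J\|$ and $q$:
\begin{itemize}
\item The absolute spectral gap of $P$ is of the order of $n$ times that of $G$.
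\item One update of $P$ contracts relative entropy at a rate of the order of $n$ times the modified log-Sobolev constant of $G$.
\item The $L^2$ mixing time of $P$ is at most $O(\log n)$ times that of $G$, when $G$ is run in continuous time with one sweep per unit time.
\end{itemize}
\end{thm}

No mixing or uniqueness condition is assumed. In particular, the theorem applies to the SK model at every fixed temperature. At the end of the paper, we discuss what it implies for the search for ground states, and what it leaves open.

\section{Definition}\label{s:def}
Let $V$ be a set of $n\ge2$ vertices, $J$ a real symmetric $V\times V$ matrix with zero diagonal, and $h\in\mR^V$. For $\sigma\in\{\pm1\}^V$, the Hamiltonian and the cavity fields are
\begin{align}
H(\sigma)=-\tfrac12\,\sigma\cdot J\sigma-h\cdot\sigma,&&
\tilde h_x(\sigma)=(J\sigma)_x+h_x.
\end{align}
The Gibbs distribution at inverse temperature $\beta\ge0$ is $\piG\propto e^{-\beta H}$. We write $\lambda_{\min}\le0\le\lambda_{\max}$ for the extreme eigenvalues of $J$, and set
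\begin{align}
L=\beta\|J\|,&&
\bar K=\max_{x,\sigma}|\tilde h_x(\sigma)|=\max_x\Big(\sum_z|J_{x,z}|+|h_x|\Big)\ge\|J\|.
\end{align}
For the SK model, $\|J\|\to2$, whereas $\bar K$ is of order $\sqrt n$.

The SCA with pinning parameter $q\ge0$ has the transition probability
\begin{align}
\PSCA(\sigma,\tau)=\prod_{x\in V}\frac{e^{(\frac\beta2\tilde h_x(\sigma)+q\sigma_x)\tau_x}}{2\cosh(\frac\beta2\tilde h_x(\sigma)+q\sigma_x)}.
\end{align}
It is reversible with respect to (see \cite{dss12,hkks19})
\begin{align}\label{eq:W}
\piSCA\propto\piG e^{W},&&
W(\sigma)=\sum_{x\in V}\log\big(1+e^{-2q-\beta\tilde h_x(\sigma)\sigma_x}\big).
\end{align}
For $q\ge-\beta\lambda_{\min}$, the Gaussian SCA has the transition probability
\begin{align}
\PGSCA(\sigma,\tau)=\mE\prod_{x\in V}\frac{e^{(\beta\tilde h_x(\sigma)+q\sigma_x+\xi_x)\tau_x}}{2\cosh(\beta\tilde h_x(\sigma)+q\sigma_x+\xi_x)},&&
\xi\sim N(0,\beta J+qI).
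\end{align}
The noise $\xi$ does not depend on $\sigma$ and can be generated in advance. Given $\xi$, the spins are updated independently.

Both chains come from a pair $(X,Y)\in\{\pm1\}^V\times\mR^V$ whose law is proportional to
\begin{align}\label{eq:joint}
\exp(y\cdot B\sigma+u\cdot\sigma+v\cdot y)\,\rho(dy),
\end{align}
with $B$ symmetric. The two choices are:
\begin{center}
\begin{tabular}{lllll}
SCA:&$\rho$ uniform on $\{\pm1\}^V$,&$B=\frac\beta2J+qI$,&$u=\frac\beta2h$,&$v=\frac\beta2h$;\\[3pt]
Gaussian SCA:&$\rho=N(0,I)$,&$B=(\beta J+qI)^{1/2}$,&$u=\beta h$,&$v=0$.
\end{tabular}
\end{center}
Let $\pi$ and $\hat\pi$ be the laws of $X$ and $Y$. Given either layer, the coordinates of the other are independent. Given $X=\sigma$, the law of $Y$ is
\begin{align}
\mu_\sigma(dy)\propto e^{\theta(\sigma)\cdot y}\rho(dy),&&\theta(\sigma)=B\sigma+v.
\end{align}
We define the mutually adjoint operators
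\begin{align}
Tf(\sigma)=\mE[f(Y)\,|\,X=\sigma],&&T^*F(y)=\mE[F(X)\,|\,Y=y].
\end{align}
In the first case, $\pi=\hat\pi=\piSCA$ and $T=T^*=\PSCA$. In the second, $\pi=\piG$ because $|B\sigma|^2=\beta\,\sigma\cdot J\sigma+qn$, and $TT^*=\PGSCA$ because $BY=(\beta J+qI)X+\xi$. From now on $P$ denotes either chain, and
\begin{align}\label{eq:C}
C=\begin{cases}
32(1+L+q)^2e^{L^2+4q}&[\text{SCA}],\\
8(1+L+q)e^{4q}&[\text{Gaussian SCA}].
\end{cases}
\end{align}
In both cases $C\ge8$ and $C\ge8\|B\|^2$.

Next we turn to Glauber. Let $\sigma^x$ be $\sigma$ with the spin at $x$ flipped, and let $\nabla_xF(\sigma)=F(\sigma)-F(\sigma^x)$. The Glauber dynamics $G$ for $\pi$ picks $x$ uniformly and resamples $X_x$ given $X_{V\setminus x}$. Its Dirichlet form per sweep is
\begin{align}
\cE(F,F')=n\langle F,(I-G)F'\rangle_\pi
&=\sum_{x}\mE\Cov(F,F'\,|\,X_{V\setminus x})\notag\\
&=\sum_{\{\sigma,\sigma^x\}}\frac{\pi(\sigma)\pi(\sigma^x)}{\pi(\sigma)+\pi(\sigma^x)}\nabla_xF(\sigma)\nabla_xF'(\sigma),
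\end{align}
where the last sum is over the edges of the cube. Let $|\nabla F|_+^2=\sum_x(\nabla_xF\vee0)^2$. Assign each edge to the endpoint at which $F$ is larger. The weight of the edge is at most the mass of that endpoint, and $1-e^{-t}\le t$, so
\begin{align}\label{eq:onesided}
\cE(F,F)\le\mE_\pi|\nabla F|_+^2,&&
\cE(e^F,F)\le\mE_\pi\big[e^F|\nabla F|_+^2\big].
\end{align}

We write $\Ent F=\mE[F\log F]-\mE F\log\mE F$, and $D(\nu\|\mu)$ for relative entropy. Let $0=\gamma_0<\gamma_1\le\gamma_2\le\cdots$ be the eigenvalues of $n(I-G)$. Let $\alpha$, $a$ and $\eta$ be the largest constants such that, for all $F>0$,
\begin{align}
\alpha\Ent_\pi F&\le\cE(F,\log F),\label{eq:MLSI}\\
a\Ent_\pi F&\le\sum_x\mE\Ent(F\,|\,X_{V\setminus x}),\\
\Ent_\pi(PF)&\le(1-\eta)\Ent_\pi F.
\end{align}
Thus $\alpha/n$ is the modified log-Sobolev constant of $G$, $a$ is the constant of approximate tensorization of entropy, and $\eta$ is the entropy contraction rate of $P$. Jensen's inequality gives $a\le\alpha$. Linearizing \eqref{eq:MLSI} gives $\alpha\le2\gamma_1$, and the test function $\sigma_x$ gives $\gamma_1\le1$. Also $\alpha>0$, since $G$ is finite and irreducible.

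We often use the chain rule $\Ent F=\mE\Ent(F|\mathcal G)+\Ent\mE[F|\mathcal G]$. It shows that $\mE\Ent(F|\mathcal G)$ decreases as $\mathcal G$ grows, and the same is true of the variance. Both quantities tensorize over independent coordinates. Since the coordinates of $X$ are independent given $Y$, it follows that, for $F=F(X)$,
\begin{align}\label{eq:tensor}
\mE\Var(F|Y)\le\cE(F,F),&&
\mE\Ent(F|Y)\le\sum_x\mE\Ent(F\,|\,X_{V\setminus x}).
\end{align}
The upper bounds on the speed-up will come from \eqref{eq:tensor}. The lower bounds need the estimate of the next section.

\section{A gradient bound after one update}\label{s:gradient}
\begin{prp}\label{prp:gradient}
Let $f\ge0$ be bounded with $\mE f(Y)>0$, fix $\sigma$, and let $\nu=f\mu_\sigma/Tf(\sigma)$. Then
\begin{align}\label{eq:gradient}
|\nabla\log Tf|_+^2(\sigma)\le C\,D(\nu\|\mu_\sigma).
\end{align}
For the SCA with $\beta\bar K\le K$, the constant $C$ in \eqref{eq:gradient} may be replaced by
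\begin{align}\label{eq:C'}
C'=64(K+q)^2e^{K^2+K+2q}.
\end{align}
\end{prp}

\begin{rmk}
This is a one-sided, discrete form of the reverse log-Sobolev inequality for the heat semigroup \cite{bgl14}; see \cite{be21} for general Markov kernels. Bounding each $\nabla_x\log Tf$ separately would cost a factor $n$. To avoid this, we control all $n$ directions with a single coupling. The argument bounds only the decrease of $Tf$, which is enough because of \eqref{eq:onesided}.
\end{rmk}

\begin{proof}[Proof of Proposition~\ref{prp:gradient}]
First we claim that there is a coupling of $Y'\sim\mu_\sigma$ and $Y''\sim\nu$ for which $\Delta=\mE[Y''|Y']-Y'$ satisfies
\begin{align}\label{eq:transport}
\mE|\Delta|^2\le c\,D(\nu\|\mu_\sigma),
\end{align}
with $c=2$ in the Gaussian case and $c=8$ in the binary case. In the Gaussian case, Talagrand's inequality \cite{t96} provides a coupling with $\mE|Y''-Y'|^2\le2D(\nu\|\mu_\sigma)$, and we apply Jensen's inequality.

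The binary case is Marton's inequality \cite{m96}, whose proof we recall. Generate the coordinates one at a time. At $z\in V$, draw $Y'_z$ from the $z$-marginal of $\mu_\sigma$, and $Y''_z$ from $\nu$ conditioned on the earlier coordinates of $Y''$, in such a way that they agree with the largest possible probability. Choose a value $b\in\{\pm1\}$ whose probabilities $p$ and $p'$ under these two laws satisfy $p'\le p$. A disagreement requires $Y'_z=b$, and then it has probability $(p-p')/p$. Let $\Delta^0_z$ be the mean of $Y''_z-Y'_z$ given the past and $Y'_z$. Given the past, its second moment is
\begin{align}
\frac{4(p-p')^2}p\le8\int_{p'}^p\frac{t-p'}{t(1-t)}\,dt,
\end{align}
and the integral is the relative entropy of the second law with respect to the first. The later coordinates of $Y'$ are independent of everything drawn so far, so $\Delta_z=\mE[\Delta^0_z|Y']$. Jensen's inequality and the chain rule for relative entropy now give \eqref{eq:transport}.

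Next, let $\ell_x=d\mu_{\sigma^x}/d\mu_\sigma$. It has the form
\begin{align}
\ell_x(y)=\text{const}\times e^{b_x\cdot y},&&b_x=\theta(\sigma^x)-\theta(\sigma)=-2\sigma_xBe_x,
\end{align}
and we use this formula for all $y\in\mR^V$. We apply Jensen's inequality twice: first given $Y'$, and then under the probability measure with density $\ell_x(Y')$. This gives
\begin{align}
\frac{Tf(\sigma^x)}{Tf(\sigma)}=\mE\,\ell_x(Y'')\ge\mE\big[\ell_x(Y')e^{b_x\cdot\Delta}\big]\ge\exp\mE\big[\ell_x(Y')\,b_x\cdot\Delta\big].
\end{align}
Let $M=\max_x\mE\,\ell_x(Y')^2$. By the Cauchy--Schwarz inequality and \eqref{eq:transport},
\begin{align}\label{eq:C0}
|\nabla\log Tf|_+^2(\sigma)\le M\sum_x\mE(b_x\cdot\Delta)^2=4M\,\mE|B\Delta|^2\le4cM\|B\|^2D(\nu\|\mu_\sigma).
\end{align}

It remains to bound $M$. Let $\psi(t)=\log\cosh t$ in the binary case and $\psi(t)=t^2/2$ in the Gaussian case, so that $\psi''\le1$. For any $\sigma'$, writing $\theta=\theta(\sigma)$ and $\theta'=\theta(\sigma')$, we have
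\begin{align}\label{eq:chi}
\int\Big(\frac{d\mu_{\sigma'}}{d\mu_\sigma}\Big)^2d\mu_\sigma=\prod_{z\in V}e^{\psi(2\theta'_z-\theta_z)-2\psi(\theta'_z)+\psi(\theta_z)}\le e^{|B(\sigma'-\sigma)|^2}.
\end{align}
For the Gaussian SCA, $|b_x|^2=4q$, so $M\le e^{4q}$, while $\|B\|^2\le L+q$.

For the SCA, take $\sigma'=\sigma^x$. The factors with $z\ne x$ contribute at most $\exp(\beta^2\sum_zJ_{x,z}^2)\le e^{L^2}$. By the identity $\cosh(s+t)\cosh(s-t)=\cosh^2s+\sinh^2t$, the factor with $z=x$ equals
\begin{align}
1+\frac{\sinh^2(2q)}{\cosh^2(q-\frac\beta2\tilde h_x(\sigma)\sigma_x)}.
\end{align}
This is always at most $e^{4q}$, and it is at most $2e^{K+2q}$ if $\beta\bar K\le K$. Since $\|B\|\le L/2+q$ and $L\le\beta\bar K$, all the claims follow from \eqref{eq:C0}.
\end{proof}

\section{Comparison of the eigenvalues}\label{s:eigen}
Let $1=r_0\ge r_1\ge\cdots\ge0$ be the eigenvalues of $Q=TT^*$. These are the eigenvalues of $\PGSCA$, or the squares of those of $\PSCA$. We write $\gap(\cdot)$ for the absolute spectral gap. Since $G$ is an average of projections, $\gap(G)=\gamma_1/n$.

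\begin{prp}\label{prp:eigen}
For every $k$,
\begin{align}\label{eq:eigen}
1-\gamma_k\le r_k\le\frac1{1+2\gamma_k/C}.
\end{align}
In particular, $\gamma_1/(C+2)\le\gap(P)\le\gamma_1$.
\end{prp}

\begin{rmk}
\begin{enumerate}[(i)]
\item By \eqref{eq:eigen}, $1-r_k$ is of the order of $\gamma_k\wedge1$ for every $k$. Hence all the slow time scales of the two dynamics match, including the metastable ones.
\item The constant must grow exponentially in $q$. If $J=0$ and $h=0$, then $\gamma_1=1$ and $\gap(\PSCA)=1-\tanh q$.
\item For the Gaussian SCA alone, there is another route to a gap bound, through \cite{l23}, because $Y$ can be simulated from a randomly erased copy of $X$. The proof below covers both automata.
\end{enumerate}
\end{rmk}

\begin{proof}[Proof of Proposition~\ref{prp:eigen}]
By \eqref{eq:tensor}, $\langle F,(I-Q)F\rangle_\pi=\mE\Var(F|Y)\le\cE(F,F)$. The min-max principle gives $1-r_k\le\gamma_k$.

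For the other bound, let $\varphi$ be bounded and apply \eqref{eq:gradient} to $f=1+\varepsilon\varphi$. Dividing by $\varepsilon^2$ and letting $\varepsilon\downarrow0$, we obtain $|\nabla T\varphi|_+^2(\sigma)\le\frac C2\Var_{\mu_\sigma}\varphi$. We average over $\sigma$, use \eqref{eq:onesided}, and take $\varphi=T^*F$. The result is
\begin{align}\label{eq:QF}
\cE(QF,QF)\le\frac C2\big(\|\varphi\|_2^2-\|T\varphi\|_2^2\big)=\frac C2\langle F,(Q-Q^2)F\rangle_\pi.
\end{align}
We may assume $r_k>0$. Then $Q$ is invertible on the span $S$ of its first $k+1$ eigenfunctions, and \eqref{eq:QF} shows that $\cE(F',F')\le\frac C2(r_k^{-1}-1)\|F'\|_2^2$ for all $F'\in S$. By the min-max principle, $\gamma_k\le\frac C2(r_k^{-1}-1)$, which proves \eqref{eq:eigen}.

Finally, $\gap(P)$ is either $1-r_1$ or $1-\sqrt{r_1}$. It therefore lies between $(1-r_1)/2$ and $1-r_1$, and we recall that $\gamma_1\le1$.
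\end{proof}

\section{Comparison of the entropy decay}\label{s:entropy}
A spectral gap bounds the mixing time only up to a factor of order $n$, which is the very factor that we want to gain. We therefore need the following stronger statement.

\begin{prp}\label{prp:entropy}
Let $\kappa=\alpha/C$. Then the following hold.
\begin{enumerate}[\rm(i)]
\item If $s>1$ and $p-1=(1+\kappa)(s-1)$, then for all $f$ and $F$,
\begin{align}\label{eq:hyper}
\|Tf\|_{L^p(\pi)}\le\|f\|_{L^s(\hat\pi)},&&\|T^*F\|_{L^p(\hat\pi)}\le\|F\|_{L^s(\pi)}.
\end{align}
\item $\alpha/(C+2)\le a\le\alpha$ and $\alpha/(C+2)\le\eta\le(1+L+q)\alpha$.
\item For every $\sigma$ and $t\ge1$,
\begin{align}\label{eq:mixing}
\Big\|\frac{P^t(\sigma,\cdot)}\pi-1\Big\|_{L^2(\pi)}^2\le\exp\big(Cn(1+\kappa)^{1-t}\big)-1.
\end{align}
\end{enumerate}
\end{prp}

\begin{rmk}\label{rmk:AT}
\begin{enumerate}[(i)]
\item The first half of (ii) is a statement about Glauber alone. Taking the Gaussian SCA with $q=-\beta\lambda_{\min}\le L$, we see that every Ising Gibbs distribution satisfies
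\begin{align}\label{eq:AT}
\frac{\alpha}{2+8(1+2L)e^{4L}}\le a\le\alpha.
\end{align}
The upper bound is standard \cite{cmt15}. For general Markov chains the analogous converse fails \cite{ccgp24}. The general passage from modified to ordinary log-Sobolev inequalities in \cite{sty23} loses at least a factor $\log n$ when applied to $G$.
\item The proof of (i) adapts the argument of Bobkov, Gentil and Ledoux \cite{bgl01} for Hamilton--Jacobi equations, with \eqref{eq:gradient} in place of the equation. In continuous space, an analogous passage from a log-Sobolev inequality to a two-layer sampler was made by Chen, Chewi, Salim and Wibisono \cite{ccsw22}, using the heat flow.
\end{enumerate}
\end{rmk}

\begin{proof}[Proof of Proposition~\ref{prp:entropy}]
(i) Since $|Tf|\le T|f|$, by approximation we may assume that $f$ lies between two positive constants. For $t\in[1,s]$, let
\begin{align}
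U_t=\frac1t\log T(f^t),&&p_t=p-\kappa(t-1),&&\Phi(t)=\frac1{p_t}\log\mE_\pi e^{p_tU_t}.
\end{align}
Then $\Phi(1)=\log\|Tf\|_p$. Since $p_s=s$, we also have $\Phi(s)=\log\|f\|_s$. So it suffices to show $\Phi'\ge0$.

Let $\nu_{\sigma,t}$ be the probability measure proportional to $f^t\mu_\sigma$. Differentiation and \eqref{eq:gradient}, applied to $f^t$, give
\begin{align}\label{eq:HJ}
\partial_tU_t(\sigma)=\frac1{t^2}D(\nu_{\sigma,t}\|\mu_\sigma)\ge\frac1C|\nabla U_t|_+^2(\sigma).
\end{align}
By \eqref{eq:MLSI}, \eqref{eq:onesided} and \eqref{eq:HJ},
\begin{align}
\alpha\Ent_\pi e^{p_tU_t}\le p_t^2\,\mE_\pi\big[e^{p_tU_t}|\nabla U_t|_+^2\big]\le Cp_t^2\,\mE_\pi\big[e^{p_tU_t}\partial_tU_t\big].
\end{align}
Therefore
\begin{align}
\Phi'(t)\,\mE_\pi e^{p_tU_t}=\mE_\pi\big[e^{p_tU_t}\partial_tU_t\big]-\frac\kappa{p_t^2}\Ent_\pi e^{p_tU_t}\ge0.
\end{align}
This proves the first inequality in \eqref{eq:hyper}. By duality, $T^*$ is a contraction from $L^{p'}$ to $L^{s'}$, where the primes denote conjugate exponents. Since $s'-1=(1+\kappa)(p'-1)$, this is the second inequality.

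(ii) If $F>0$ and $\mE_\pi F=1$, then $\log\|F\|_{1+\varepsilon}=\varepsilon\Ent_\pi F+o(\varepsilon)$, and likewise for $T^*F$. Letting $s\downarrow1$ in \eqref{eq:hyper}, we obtain $(1+\kappa)\Ent(T^*F)\le\Ent F$. By the chain rule and $\alpha\le2$,
\begin{align}
\mE\Ent(F|Y)=\Ent F-\Ent(T^*F)\ge\frac\kappa{1+\kappa}\Ent F\ge\frac\alpha{C+2}\Ent F.
\end{align}
Together with \eqref{eq:tensor}, this gives the lower bound on $a$. It also gives the lower bound on $\eta$, since $\Ent(PF)\le\Ent(T^*F)$.

For the SCA, $\Ent F-\Ent(PF)=\mE\Ent(F|Y)$, so \eqref{eq:tensor} gives $\eta\le a\le\alpha$.

For the Gaussian SCA, let $\varphi=T^*F$. Let $m_y$ be the law of $X$ given $Y=y$, and let $m'_y=Fm_y/\varphi(y)$. The Euclidean gradient of $\log\varphi$ at $y$ is $Be$, where $e$ is the mean of $m'_y$ minus the mean of $m_y$. Under $m_y$ the spins are independent and bounded by $1$. Hoeffding's lemma and the variational formula for relative entropy therefore give
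\begin{align}
z\cdot e\le D(m'_y\|m_y)+\tfrac12|z|^2\qquad\text{for all }z.
\end{align}
Taking $z=e$ yields $|e|^2\le2D(m'_y\|m_y)$, and hence
\begin{align}\label{eq:euclid}
\frac{|\grad\varphi(y)|^2}{\varphi(y)}\le2\|B\|^2\Ent(F\,|\,Y=y).
\end{align}
The Gaussian log-Sobolev inequality \cite{bgl14} states that $\Ent_{\mu_\sigma}\varphi\le\frac12\int|\grad\varphi|^2\varphi^{-1}d\mu_\sigma$. Averaging over $\sigma$ and using the chain rule twice, we obtain
\begin{align}
\Ent F-\Ent(PF)=\mE\Ent(F|Y)+\mE\Ent(\varphi|X)\le(1+\|B\|^2)\,\mE\Ent(F|Y).
\end{align}
By \eqref{eq:tensor}, $\eta\le(1+L+q)a\le(1+L+q)\alpha$.

(iii) Let $k=d\mu_\sigma/d\hat\pi$. Since $\hat\pi=\sum_{\sigma'}\pi(\sigma')\mu_{\sigma'}$, the convexity of $t\mapsto1/t$ and \eqref{eq:chi} give
\begin{align}
1\le\mE_{\hat\pi}k^2\le e^{4n\|B\|^2}\le e^{Cn/2}.
\end{align}
For $s\in(1,2]$, Jensen's inequality under $k\hat\pi$ then gives $\|k\|_s\le\|k\|_s^s\le e^{(s-1)Cn/2}$. The density of $P^t(\sigma,\cdot)$ with respect to $\pi$ is $T^{t-1}k$ for the SCA, and $(TT^*)^{t-1}Tk$ for the Gaussian SCA. Take $s-1=(1+\kappa)^{1-t}$ and apply \eqref{eq:hyper} to the first $t-1$ operators. The remaining ones are contractions on $L^2$. So the density has $L^2$ norm at most $\|k\|_s$, which proves \eqref{eq:mixing}.
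\end{proof}

\section{A sufficient condition for logarithmic mixing}\label{s:spectral}
For the Gaussian SCA, any lower bound on $\alpha$ for the Gibbs distribution can be inserted directly into \eqref{eq:mixing}. For the SCA we need such a bound for $\piSCA$. It holds under the same spectral condition that is known for the Gibbs distribution \cite{ekz22,ajkpv22}.

\begin{prp}\label{prp:spectral}
Suppose that $w=\beta(\lambda_{\max}-\lambda_{\min})<1$. Then, for every $q\ge0$ and every $h$, the distribution $\piSCA$ satisfies $\alpha\ge a\ge1-w$. Consequently, the SCA mixes in $O((1-w)^{-1}\log n)$ updates, with a constant that depends only on $q$.
\end{prp}

\begin{rmk}
For the SK model, the condition holds with probability tending to one if $\beta<1/4$. The earlier condition in \cite{fhkkks23} requires $\beta=O(n^{-1/2})$. The proof follows Bauerschmidt and Bodineau \cite{bb19} and Chen and Eldan \cite{ce22}, after a change of variables that turns the pinning into a single-site term.
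\end{rmk}

\begin{proof}[Proof of Proposition~\ref{prp:spectral}]
Let $m=(X+Y)/2$ and $d=(X-Y)/2$. Each $S_x=(m_x,d_x)$ is a unit vector in $\mR^2$. The exponent in \eqref{eq:joint} equals
\begin{align}
\frac\beta2(m\cdot Jm-d\cdot Jd)+\beta h\cdot m+q(|m|^2-|d|^2).
\end{align}
The matrices $A_1=\beta(J-\lambda_{\min}I)$ and $A_2=\beta(\lambda_{\max}I-J)$ are positive semidefinite, with norm $w$. Let $R=A_1^{1/2}\oplus A_2^{1/2}$. Then the exponent is $|RS|^2/2$ plus a sum of single-site terms.

Let $Z=RS+g$, where $g$ is an independent standard Gaussian vector in $\mR^{2n}$. Given $Z=z$, the law of $S$ is a fixed product measure tilted by $e^{z\cdot RS}$. In particular, the $S_x$ are conditionally independent and $\Cov(S|Z)\preceq I$. The density $e^{-U}$ of $Z$ therefore satisfies
\begin{align}
\operatorname{Hess}U(z)=I-R\Cov(S\,|\,Z=z)R\succeq(1-w)I.
\end{align}
Let $F=F(X)>0$ and $\varphi(z)=\mE[F|Z=z]$. By the Bakry--\'Emery criterion \cite{bgl14},
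\begin{align}
\Ent\varphi(Z)\le\frac1{2(1-w)}\mE\frac{|\grad\varphi(Z)|^2}{\varphi(Z)}\le\frac w{1-w}\mE\Ent(F|Z).
\end{align}
The second inequality is \eqref{eq:euclid} with $R$ in place of $B$; its proof applies to independent spins in the unit ball of $\mR^2$ as well. By the chain rule and tensorization,
\begin{align}
(1-w)\Ent F\le\mE\Ent(F|Z)&\le\sum_x\mE\Ent(F\,|\,S_{V\setminus x},Z)\notag\\
&\le\sum_x\mE\Ent(F\,|\,X_{V\setminus x}),
\end{align}
because $X_{V\setminus x}$ is a function of $S_{V\setminus x}$. Thus $a\ge1-w$. The last claim follows from \eqref{eq:mixing} and $L\le w<1$.
\end{proof}

\section{A sufficient condition for sampling Gibbs by the SCA}\label{s:close}
We now compare the SCA, without Gaussian noise, with the Glauber dynamics for the Gibbs distribution itself. In this section, $\alpha$ denotes the constant in \eqref{eq:MLSI} for $\piG$, and $\delta=e^{-2q}$.

\begin{prp}\label{prp:close}
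Let $K\ge1$, suppose that $\beta\bar K\le K$, and recall \eqref{eq:C'}. For every $q\ge0$, every $\sigma$ and every $t\ge0$,
\begin{align}\label{eq:close}
\tv{(\PSCA)^t(\sigma,\cdot)-\piG}\le10Ke^K\delta\sqrt{\frac n\alpha}+\sqrt{3Kn}\,\Big(1+\frac\alpha{4C'}\Big)^{-t/2}.
\end{align}
In particular, if $0<\varepsilon\le1/2$ and $\delta=\varepsilon\sqrt{\alpha/n}/(20Ke^K)$, then the left-hand side is at most $\varepsilon$ after
\begin{align}\label{eq:time}
O\Big(\frac{\sqrt n}{\varepsilon\alpha^{3/2}}\log^3\frac n{\varepsilon\alpha}\Big)
\end{align}
updates, with a constant that depends only on $K$.
\end{prp}

\begin{rmk}
\begin{enumerate}[(i)]
\item Under Dobrushin's condition, it is shown in \cite{dss12} that $\tv{\piSCA-\piG}\to0$ if $\delta^2n\to0$, and it is asked how fast the SCA converges in this regime. For the equilibria of the low-temperature planar model, see \cite{pss16}. Proposition~\ref{prp:close} gives a rate whenever $\alpha$ is bounded below. This includes the whole tree-uniqueness regime on graphs of bounded degree \cite{clv21}, with bounded fields.
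\item The order $\sqrt n$ cannot be improved by any choice of $q\ge0$. Take $J=0$ and $\beta h_x=1$ for all $x$, and start from all spins $-1$. The spins evolve independently, and the probability $p_t$ of $+1$ increases to $(e+\delta)/(2\cosh1+2\delta)$. This limit is below the Gibbs value $e/(2\cosh1)$ by a quantity of order $\delta$. Comparing binomial laws, a distance at most $1/4$ forces $\delta=O(n^{-1/2})$ and, for large $n$, $p_t\ge1/4$. Since $p_t\le e\delta t$, the time $t$ is at least of order $\sqrt n$.
\end{enumerate}
\end{rmk}

\begin{proof}[Proof of Proposition~\ref{prp:close}]
Recall $W$ from \eqref{eq:W}. The function $s\mapsto\log(1+\delta e^{-s})$ is $\delta e^K$-Lipschitz on $[-K,K]$. Flipping the spin at $x$ changes $\beta\tilde h_x\sigma_x$ by at most $2K$, and the other terms $\beta\tilde h_z\sigma_z$ by at most $2K$ in total. Hence
\begin{align}
\sum_x(\nabla_xW)^2\le\Lambda,&&\text{where}\quad\Lambda=16K^2e^{2K}\delta^2n.
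\end{align}
For positive probability measures $\mu$ and $\mu'$, let $I(\mu|\mu')=\mE_\mu|\nabla\log(\mu/\mu')|_+^2$. By \eqref{eq:MLSI}, \eqref{eq:onesided} and \eqref{eq:W},
\begin{align}\label{eq:defect1}
\alpha D(\mu\|\piG)\le I(\mu|\piG)\le2I(\mu|\piSCA)+2\Lambda.
\end{align}
The first inequality, with $\mu=\piSCA$, also gives
\begin{align}\label{eq:static}
D(\piSCA\|\piG)\le\Lambda/\alpha.
\end{align}

Next we change the reference measure on the left of \eqref{eq:defect1}. Let $W_0=W-\mE_{\piG}W$ and $\Psi(s)=\log\mE_{\piG}e^{sW_0}$. Applying \eqref{eq:MLSI} and \eqref{eq:onesided} to $e^{sW_0}$ gives $s\Psi'(s)-\Psi(s)\le s^2\Lambda/\alpha$. Dividing by $s^2$ and integrating (Herbst's argument), we obtain $\Psi(\pm1)\le\Lambda/\alpha$. By the variational formula, $-\mE_\mu W_0\le D(\mu\|\piG)+\Psi(-1)$. Therefore
\begin{align}
D(\mu\|\piSCA)=D(\mu\|\piG)-\mE_\mu W_0+\Psi(1)\le2D(\mu\|\piG)+\frac{2\Lambda}\alpha,
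\end{align}
and \eqref{eq:defect1} becomes
\begin{align}\label{eq:defect2}
\alpha D(\mu\|\piSCA)\le4I(\mu|\piSCA)+6\Lambda.
\end{align}

Let $\mu^t=(\PSCA)^t(\sigma,\cdot)$, $f=\mu^t/\piSCA$ and $D_t=D(\mu^t\|\piSCA)$. By reversibility, $Tf=\mu^{t+1}/\piSCA$. We multiply \eqref{eq:gradient} by $Tf$, average under $\piSCA$ and use the chain rule. This gives
\begin{align}
I(\mu^{t+1}|\piSCA)\le C'\,\mE\Ent(f(Y)|X)=C'(D_t-D_{t+1}).
\end{align}
With \eqref{eq:defect2}, we obtain $(\alpha+4C')(D_{t+1}-6\Lambda/\alpha)\le4C'(D_t-6\Lambda/\alpha)$, so that
\begin{align}\label{eq:Dt}
D_t\le\frac{6\Lambda}\alpha+\Big(1+\frac\alpha{4C'}\Big)^{-t}D_0.
\end{align}
Since $|\beta H|\le Kn$ and $0\le W\le(K+\log2)n$, we have $D_0\le(3K+2\log2)n\le5Kn$. Pinsker's inequality, applied to \eqref{eq:static} and \eqref{eq:Dt}, now yields \eqref{eq:close}, because $4(\sqrt3+1/\sqrt2)<10$.

Finally, the stated choice of $\delta$ is less than $1$, as $\alpha\le2$, and makes the first term in \eqref{eq:close} equal to $\varepsilon/2$. The second term is at most $\varepsilon/2$ after $O((C'/\alpha)\log(n/\varepsilon))$ updates. Since $C'=O(\delta^{-1}\log^2(1/\delta))$, this proves \eqref{eq:time}.
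\end{proof}

\section{Concluding remark}\label{s:concluding}
Let $t_2$ be the first integer time at which the left-hand side of \eqref{eq:mixing} is at most $e^{-2}$ for all $\sigma$. It bounds the total-variation mixing time of $P$ from above. Let $\tau_2$ be the corresponding time for the semigroup $e^{tn(G-I)}$. Sections~\ref{s:eigen} and~\ref{s:entropy} give the precise form of Theorem~\ref{thm:short}.

\begin{thm}\label{thm:summary}
Let $J$, $h$ and $\beta\ge0$ be arbitrary. Let $P$ be the SCA with $q\ge0$ or the Gaussian SCA with $q\ge-\beta\lambda_{\min}$. Let $G$ be the Glauber dynamics for its equilibrium, and let $C$ be as in \eqref{eq:C}. Then
\begin{gather}
\frac{n\gap(G)}{C+2}\le\gap(P)\le n\gap(G),\\
\frac\alpha{C+2}\le\eta\le(1+L+q)\alpha,\\
t_2\le2+\frac{2C}\alpha\log(8Cn)\le2+C\tau_2\log(8Cn).\label{eq:t2}
\end{gather}
\end{thm}

\begin{proof}
Only \eqref{eq:t2} remains. The first inequality follows from \eqref{eq:mixing}, since $e^{1/8}-1<e^{-2}$ and $\log(1+\kappa)\ge\kappa/2$. For the second, let $\alpha'$ be the largest constant with $\alpha'\Ent F^2\le\cE(F,F)$ for all $F$. For reversible chains, Diaconis and Saloff-Coste \cite[Lemma~2.7 and Corollary~3.11]{ds96} show that $\cE(F,\log F)\ge4\cE(\sqrt F,\sqrt F)$ and $\tau_2\ge1/(2\alpha')$. Hence $\alpha\ge4\alpha'$ and $\tau_2\ge2/\alpha$.
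\end{proof}

For the Gaussian SCA, the theorem removes the conflict in \cite{hkks19} between being fast and being close to Gibbs. With $q=-\beta\lambda_{\min}$, the equilibrium is exact, and the gap exceeds that of Glauber by a factor of order $n$ whenever $\beta\|J\|$ is bounded. Every estimate of the Glauber gap for such models therefore transfers. For example, the preprint \cite{o26} states that, for the zero-field SK model with fixed $\beta<1$, the gap $\gamma_1$ is bounded away from zero with probability tending to one. Granted that result, the Gaussian SCA has a relaxation time of order one throughout the high-temperature phase.

To come within $\varepsilon n$ of the ground-state energy, it is enough to sample $\piG$ at $\beta=1/\varepsilon$, because the configurations of higher energy have total mass at most $(2/e)^n$. The Gaussian SCA does so in $O(\alpha^{-1}\log n)$ updates, with a constant that depends only on $\|J\|/\varepsilon$. This is $1/n$ times the usual bound for Glauber in terms of $\alpha$, up to a constant when the fields are bounded. On the other hand, $\alpha$ may be exponentially small at low temperature. The upper bound on $\gap(P)$ shows that neither automaton removes a bottleneck of its own equilibrium: the gain in the gap is never more than $n$.

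Three limitations should be noted. First, the constants grow exponentially in $q$, so the comparison is informative at fixed temperature and large volume, and not as $\beta\to\infty$ in a fixed volume. Second, we have not compared the total-variation mixing times of $P$ and $G$ with each other, only through $\alpha$ and $\tau_2$. Third, for the SCA without Gaussian noise, Theorem~\ref{thm:summary} concerns the Glauber dynamics for $\piSCA$. The comparison with the Gibbs distribution in Proposition~\ref{prp:close} needs a bound on $\beta\bar K$, and we do not know whether a bound on $\beta\|J\|$ suffices there.

\begin{thebibliography}{99}
\bibitem{ajkpv22} N. Anari, V. Jain, F. Koehler, H. T. Pham and T.-D. Vuong. Entropic independence: optimal mixing of down-up random walks. \emph{STOC} (2022).
\bibitem{bgl14} D. Bakry, I. Gentil and M. Ledoux. \emph{Analysis and Geometry of Markov Diffusion Operators}. Springer (2014).
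\bibitem{be21} F. Baudoin and N. Eldredge. Transportation inequalities for Markov kernels and their applications. \emph{Electron. J. Probab.} \textbf{26} (2021).
\bibitem{bb19} R. Bauerschmidt and T. Bodineau. A very simple proof of the LSI for high temperature spin systems. \emph{J. Funct. Anal.} \textbf{276} (2019).
\bibitem{bgl01} S. G. Bobkov, I. Gentil and M. Ledoux. Hypercontractivity of Hamilton--Jacobi equations. \emph{J. Math. Pures Appl.} \textbf{80} (2001).
\bibitem{ccgp24} P. Caputo, Z. Chen, Y. Gu and Y. Polyanskiy. Entropy contractions in Markov chains: half-step, full-step and continuous-time. Preprint (2024).
\bibitem{cmt15} P. Caputo, G. Menz and P. Tetali. Approximate tensorization of entropy at high temperature. \emph{Ann. Fac. Sci. Toulouse Math.} \textbf{24} (2015).
\bibitem{clyz25} X. Chen, H. Liu, Y. Yin and X. Zhang. Efficient parallel Ising samplers via localization schemes. arXiv:2505.05185.
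\bibitem{ccsw22} Y. Chen, S. Chewi, A. Salim and A. Wibisono. Improved analysis for a proximal algorithm for sampling. \emph{COLT} (2022).
\bibitem{ce22} Y. Chen and R. Eldan. Localization schemes: a framework for proving mixing bounds for Markov chains. \emph{FOCS} (2022).
\bibitem{clv21} Z. Chen, K. Liu and E. Vigoda. Optimal mixing of Glauber dynamics: entropy factorization via high-dimensional expansion. \emph{STOC} (2021).
\bibitem{dss12} P. Dai Pra, B. Scoppola and E. Scoppola. Sampling from a Gibbs measure with pair interaction by means of PCA. \emph{J. Stat. Phys.} \textbf{149} (2012). arXiv:1201.5756.
\bibitem{ds96} P. Diaconis and L. Saloff-Coste. Logarithmic Sobolev inequalities for finite Markov chains. \emph{Ann. Appl. Probab.} \textbf{6} (1996).
\bibitem{ekz22} R. Eldan, F. Koehler and O. Zeitouni. A spectral condition for spectral gap: fast mixing in high-temperature Ising models. \emph{Probab. Theory Relat. Fields} \textbf{182} (2022).
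\bibitem{fhkkks23} B. H. Fukushima-Kimura, S. Handa, K. Kamakura, Y. Kamijima, K. Kawamura and A. Sakai. Mixing time and simulated annealing for the stochastic cellular automata. \emph{J. Stat. Phys.} \textbf{190} (2023). arXiv:2007.11287.
\bibitem{gkz18} H. Guo, K. Kara and C. Zhang. Layerwise systematic scan: deep Boltzmann machines and beyond. \emph{AISTATS} (2018).
\bibitem{hkks19} S. Handa, K. Kamakura, Y. Kamijima and A. Sakai. Finding optimal solutions by stochastic cellular automata. arXiv:1906.06645.
\bibitem{k26} Y. Kabashima. Synchronous and asynchronous Monte Carlo dynamics of mean-field spin glasses with rotationally invariant couplings: what they share and where they differ. arXiv:2610.24942.
\bibitem{l23} H. Lee. Parallelising Glauber dynamics. arXiv:2307.07131.
\bibitem{mm21} C. C. Margossian and S. Mukherjee. Efficient sampling for Ising and Potts models using auxiliary Gaussian variables. arXiv:2110.10801.
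\bibitem{ms10} J. Martens and I. Sutskever. Parallelizable sampling of Markov random fields. \emph{AISTATS} (2010).
\bibitem{m96} K. Marton. A measure concentration inequality for contracting Markov chains. \emph{Geom. Funct. Anal.} \textbf{6} (1996).
\bibitem{o26} OpenAI. A spectral gap throughout the high-temperature Sherrington--Kirkpatrick phase. Preprint (2026), \texttt{github.com/openai/math}.
\bibitem{pss16} A. Procacci, B. Scoppola and E. Scoppola. Probabilistic cellular automata for low temperature Ising model. arXiv:1606.03638.
\bibitem{sty23} J. Salez, K. Tikhomirov and P. Youssef. Upgrading MLSI to LSI for reversible Markov chains. \emph{J. Funct. Anal.} \textbf{285} (2023).
\bibitem{t96} M. Talagrand. Transportation cost for Gaussian and other product measures. \emph{Geom. Funct. Anal.} \textbf{6} (1996).
\end{thebibliography}

\end{document}
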